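# Multiway Cut and Local Polytope Relaxations via Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order Potts models can be relaxed in terms of cut variables or in terms of local marginals. Kappes, Speth, Reinelt and Schnörr showed that the two linear programs are equivalent for couplings of arbitrary sign. We give a short, self-contained proof of their theorem. The difficult step is to find a joint distribution with prescribed marginals and zero diagonal. We obtain it as a single weighted average of explicit matrices whose diagonal entries cancel. The proof needs no iteration, induction or duality, and it lifts every feasible point of the cut relaxation to the local polytope in closed form.

## 1 Introduction

### 1.1 Overview, Motivation

A Potts term only registers whether two labels differ. For a model with label set $L$, this leaves two natural ways to relax an edge:

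(i) by a joint distribution of the two labels, which takes $|L|^2$ variables, or

(ii) by one variable that measures how far the edge is cut.

The first choice leads to the *local polytope* [11], the second to the *local multiway cut relaxation*. Kappes et al. [6, Thm. 7.1] proved that the smaller program gives the same bound as the larger one, even when attractive and repulsive couplings are mixed. This equivalence is the subject of the present paper.

The task is to recover (i) from (ii). It becomes easy if negative diagonal entries are allowed along the way. For each label there is an obvious matrix with the correct marginals, supported on the row and column of that label. Either one of these matrices is nonnegative and can be used directly, or each has a negative diagonal entry. In the latter case they can jointly cancel the diagonal of any joint distribution with these marginals.

### 1.2 Related Work

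In the **attractive case**, the compact relaxations go back to Călinescu et al. [2] and to Kleinberg and Tardos [7]. Their equivalence with the local polytope relaxation was proved by Osokin et al. [9]. The matrix needed here is the classical maximal coupling [8], which we also use and verify in (9).

The **repulsive case** is due to Kappes et al. [6]. They evaluate the optimal contribution of each edge by two chains of inequalities. To show that it is attained, they start from the solution of [9] and empty its diagonal by a sequence of exchanges on $2\times2$ submatrices. This requires showing that a further exchange is always available and that the sequence ends. When one label has total marginal mass above one, they instead write down the matrix (10), which is then nonnegative. We take this matrix, and the reduction to a single edge, from their proof.

**Joint distributions with zero diagonal** also occur in other fields. Their existence can be deduced from Gale's feasibility theorem for flows [4], or from the two-machine open shop algorithm of Gonzalez and Sahni [5]. Shinkawa et al. [10] prove it by induction on the number of labels. For *equal* marginals, a closed formula is known from the sampling designs of Brewer [1] and Durbin [3]. Our average (11) extends their formula to unequal marginals, see Sec. 3.2. None of these results is assumed below.

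### 1.3 Contribution

1. We replace the exchange procedure of [6] by one convex combination. The step we add is to use the matrices (10) also when they are infeasible.

2. We prove the equivalence in the form that a cost-preserving affine map sends one feasible set onto the other. The signs of the couplings play no role, and no optimal value has to be computed.

### 1.4 Organization

Sec. 2 defines the two relaxations. Sec. 3 contains the theorem, its proof and an example, and Sec. 4 concludes. The appendix settles a convention concerning edges at terminals.

## 2 Problem Formulation

### 2.1 Basic Definitions

Let $(V,E)$ be a finite simple graph and $L$ a finite set of at least two labels. A second-order Potts model has the energy

$$J(x)=\sum_{v\in V}g_v(x_v)+\sum_{uv\in E}w_{uv}\,\mathbb I(x_u\ne x_v),\qquad x\in L^V, \tag{1}$$

where $g_v(i)$ and $w_{uv}$ are arbitrary real numbers and $\mathbb I$ is the indicator function. Factors on the same variables have been added up.

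Let $p,q\in\mathbb R^L$ be probability vectors. A real $L\times L$ matrix *has marginals* $(p,q)$ if its row sums are given by $p$ and its column sums by $q$. The nonnegative matrices with these marginals form the convex set $\Pi(p,q)$ of joint distributions. We write $e_i$ for the $i$-th unit vector and put

$$d(M)=1-\operatorname{tr}M .$$

The function $d$ is affine. For $M\in\Pi(p,q)$, it is the probability that the two labels differ.

### 2.2 Local Polytope Relaxation

A point $\mu$ of the local polytope $\mathcal L$ consists of a probability vector $\mu_v\in\mathbb R^L$ for each node and a matrix $\mu_{uv}\in\Pi(\mu_u,\mu_v)$ for each edge. Its cost is

$$\langle\theta,\mu\rangle=\sum_{v\in V}\sum_{i\in L}g_v(i)\,\mu_{v;i}+\sum_{uv\in E}w_{uv}\,d(\mu_{uv}). \tag{2}$$

### 2.3 Local Multiway Cut Relaxation

Add terminals $T=\{t_i\mid i\in L\}$, joined to each other and to all nodes of $V$. The polytope $\mathcal W$ consists of the vectors $y$, with one coordinate in $[0,1]$ for each edge of the enlarged graph, that satisfy

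$$\sum_{t\in T}y_{tv}=|T|-1,\quad y_{tt'}=1\qquad\forall v\in V,\ t\ne t'\in T, \tag{3a}$$

$$y_{uv}\le y_{tu}+y_{tv}\qquad\forall uv\in E,\ t\in T, \tag{3b}$$

$$y_{uv}\ge|y_{tu}-y_{tv}|\qquad\forall uv\in E,\ t\in T, \tag{3c}$$

$$y_{uv}\ge\sum_{t\in S}(y_{tu}-y_{tv})\qquad\forall uv\in E,\ S\subseteq T. \tag{3d}$$

These are the constraints of [6, Eq. (42)], and the cost is $\langle w,y\rangle$. Edges in $E$ keep their weights, and edges between terminals have weight zero. Giving $v$ the label $i$ cuts all its terminal edges except $t_iv$, so the remaining weights are determined by

$$\sum_{j\ne i}w_{t_jv}=g_v(i)\qquad\forall v\in V,\ i\in L. \tag{4}$$

Explicitly, $w_{t_iv}=\frac1{|L|-1}\sum_jg_v(j)-g_v(i)$. (For cut costs to equal energies, the factor $1/(|L|-1)$ in [6, Eq. (9)] must be read as multiplying the all-ones matrix only.)

## 3 Relation between the Relaxations

### 3.1 Equivalence Theorem

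**Theorem 3.1.** *For every second-order Potts model with real couplings, the affine map $\pi:\mu\mapsto y$ given by*

$$y_{t_iv}=1-\mu_{v;i},\qquad y_{uv}=d(\mu_{uv}),\qquad y_{tt'}=1 \tag{5}$$

*satisfies $\pi(\mathcal L)=\mathcal W$ and $\langle w,\pi(\mu)\rangle=\langle\theta,\mu\rangle$ for all $\mu\in\mathcal L$. In particular,*

$$\min_{y\in\mathcal W}\langle w,y\rangle=\min_{\mu\in\mathcal L}\langle\theta,\mu\rangle,$$

*and $\pi$ maps the minimizers over $\mathcal L$ onto the minimizers over $\mathcal W$.*

*Proof.* The pairwise costs agree by (5). The unary costs agree by (4), since

$$\sum_jw_{t_jv}(1-\mu_{v;j})=\sum_i\mu_{v;i}\sum_{j\ne i}w_{t_jv}=\sum_i\mu_{v;i}\,g_v(i).$$

To compare the feasible sets, substitute $y_{t_iv}=1-\mu_{v;i}$. The bounds on these variables and the first equation of (3a) say exactly that every $\mu_v$ is a probability vector. Once these vectors are fixed, the edges in $E$ are constrained independently of each other in both programs.

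Fix $uv\in E$ and write $p=\mu_u$, $q=\mu_v$ and $z=y_{uv}$. Given (3a), constraint (3c) is (3d) for $S=\{t\}$ and $S=T\setminus\{t\}$. The constraints on $z$ are therefore

$$z\ge\sum_{i\in S}(q_i-p_i)\qquad\forall S\subseteq L, \tag{6}$$

$$z\le1,\qquad z\le2-p_i-q_i\qquad\forall i\in L, \tag{7}$$

where $S=\emptyset$ accounts for $z\ge0$. Thus we have to prove

$$\{d(M)\mid M\in\Pi(p,q)\}=\{z\in\mathbb R\mid z\text{ satisfies (6) and (7)}\}. \tag{8}$$

**Inclusion (i): "$\subseteq$".** For all labels $a,b,i$ and all $S\subseteq L$,

$$\mathbb I(b\in S)-\mathbb I(a\in S)\ \le\ \mathbb I(a\ne b)\ \le\ \mathbb I(a\ne i)+\mathbb I(b\ne i).$$

Multiply by $M_{ab}$ and sum over $a$ and $b$. Together with $d(M)\le1$, this gives (6) and (7) for $z=d(M)$.

**Inclusion (ii): "$\supseteq$".** It is enough to attain one of the lower bounds and one of the upper bounds.

**Lemma 3.1.** *There are $A,B\in\Pi(p,q)$ such that $d(A)$ equals one of the bounds in (6) and $d(B)$ equals one of the bounds in (7).*

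*Proof.* Let $m_i=\min\{p_i,q_i\}$. The vectors $p-m$ and $q-m$ are nonnegative and have disjoint supports. Both sum to

$$\delta=1-\sum_im_i=\sum_{i:\,q_i>p_i}(q_i-p_i).$$

Hence the matrix

$$A=\operatorname{diag}(m)+\frac1\delta\,(p-m)(q-m)^\top, \tag{9}$$

with the second term omitted if $\delta=0$, lies in $\Pi(p,q)$ and has diagonal $m$. So $d(A)=\delta$, which is one of the bounds in (6).

For each label $i$, put $r_i=1-p_i-q_i$ and

$$C_i=p\,e_i^\top+e_i\,q^\top-e_ie_i^\top. \tag{10}$$

This matrix has row sums $p+e_i-e_i=p$ and, likewise, column sums $q$. It is nonnegative off the diagonal, and its diagonal is $-r_ie_i$.

**Case 1 (some $r_i\le0$):** Then $B=C_i$ lies in $\Pi(p,q)$, and $d(B)=2-p_i-q_i$.

**Case 2 (all $r_i>0$):** Take the convex combination

$$B=\frac{A+\sum_i\lambda_iC_i}{1+\sum_i\lambda_i},\qquad\lambda_i=\frac{m_i}{r_i}\ge0. \tag{11}$$

Like $A$ and the $C_i$, it has marginals $(p,q)$ and is nonnegative off the diagonal. Its diagonal vanishes because $m_i-\lambda_ir_i=0$. Thus $B\in\Pi(p,q)$ and $d(B)=1$. □

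If $z$ satisfies (6) and (7), then $d(A)\le z\le d(B)$ by Lemma 3.1. Since $d$ is affine, some convex combination $M\in\Pi(p,q)$ of $A$ and $B$ has $d(M)=z$. This proves (8) and the theorem. □

### 3.2 Example, Explicit Lifting

For three labels and $p=q=(\frac13,\frac13,\frac13)^\top$, all $\lambda_i$ equal one, and

$$A=\frac13\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad C_1=\frac13\begin{pmatrix}-1&1&1\\1&0&0\\1&0&0\end{pmatrix},$$

$$B=\frac{A+C_1+C_2+C_3}{4}=\frac16\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.$$

None of the $C_i$ is feasible, but each removes one diagonal entry of $A$.

More generally, if $p=q$ and all $p_i<\frac12$, then (11) gives

$$B_{ij}\ \propto\ p_ip_j\Big(\frac1{1-2p_i}+\frac1{1-2p_j}\Big),\qquad i\ne j.$$

This is the formula of Brewer [1] and Durbin [3] for sampling two units without replacement.

The proof also yields a preimage of any $y\in\mathcal W$. Set $\mu_{v;i}=1-y_{t_iv}$, form $A$ and $B$ for each edge, and take

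$$\mu_{uv}=A+\frac{y_{uv}-d(A)}{d(B)-d(A)}\,(B-A),$$

or $\mu_{uv}=A$ if $d(A)=d(B)$. Each $C_i$ has fewer than $2|L|$ nonzero entries, so this takes $O(|L|^2)$ arithmetic operations per edge.

## 4 Conclusion

The local multiway cut relaxation is a cost-preserving affine image of the local polytope. On each edge, the least possible cut value is attained by the maximal coupling. The greatest is attained either by one of the matrices (10) or by a weighted average of all of them with the maximal coupling. Convexity supplies the values in between, and the theorem of Kappes et al. follows for all real couplings.

## Appendix

In Sec. 2.3, constraints (3b)–(3d) are imposed on the edges of the original graph. Imposing them also on edges with a terminal endpoint, with $y_{tt}=0$, does not change $\mathcal W$.

To see this, put $\mu_{t_j}=e_j$, so that $y_{t_iv}=1-\mu_{v;i}$ holds for terminals $v$ as well. For every node or terminal $v\ne t_j$, the matrix $e_j\mu_v^\top$ lies in $\Pi(\mu_{t_j},\mu_v)$ and satisfies $d(e_j\mu_v^\top)=1-\mu_{v;j}=y_{t_jv}$. Inclusion (i), applied to this matrix and its transpose, gives all the additional constraints.
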